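# Non-Negative CUR and Tucker Selection with ℓ₁ Error: Optimal Exponents under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhaskara and Lattanzi showed that if $k$ columns explain a non-negative matrix well in $\ell_1$, then $O(k)$ columns with small constant error can be found efficiently. They suggested extending their method to matrix and tensor variants. We determine how many elements such an extension must select, assuming the randomized Exponential Time Hypothesis (ETH).

In non-negative CUR decomposition, columns and rows are selected together. For every $\gamma\in(0,1)$, we show that no polynomial-time algorithm can guarantee relative error $1-\gamma$ with $k^{2-\gamma}$ columns and $k^{2-\gamma}$ rows, even when $k$ of each achieve exponentially small error. For tensors of any fixed order $q$, the $j$-th smallest of the $q$ selected sets must have size greater than $k^{j-\gamma}$, for every $j$. An unconditional algorithm matches all these exponents at once: it has additive error $\delta$ with sets of sizes $O(k/\delta^2),O(k^2/\delta^2),\dots,O(k^q/\delta^2)$.

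**Keywords and phrases** CUR decomposition, Column subset selection, L1 error, Hardness of approximation

## 1 Introduction

A low-rank approximation is easiest to interpret when it is built from parts of the data, combined with non-negative coefficients. Bhaskara and Lattanzi [2] showed that non-negativity also helps computationally. Suppose that non-negative combinations of $k$ columns of $A\ge0$ approximate $B\ge0$ with relative $\ell_1$ error $\epsilon$. Their algorithm finds $O(k\log(1/\delta)/\delta^2)$ columns with error $O(\sqrt{\epsilon+\delta})$. For fixed accuracy the output size is linear in $k$, whatever the dimensions or conditioning of the input.

The conclusion of [2] proposes matrix and tensor variants of sparse regression as a further use of the method. We ask whether the linear dependence on $k$ survives there. The first case to consider is the two-sided form of column selection, for which Hyvönen, Miettinen and Terzi [9] gave heuristics.

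▶ **Problem 1** (Non-negative CUR). *Given a non-negative matrix $B$ and an integer $k$, choose a matrix $C$ of $k$ of its columns, a matrix $R$ of $k$ of its rows, and a core $U\ge0$, to minimize $\|B-CUR\|_1$.*

The columns alone can be handled by [2], and so can the rows alone. However, the two selections need not be joined by any non-negative core. One can instead view $CUR$ as a combination of $k^2$ column–row products and apply the sparse regression algorithm of [2]. This ignores the product structure and selects about $k^2$ columns and rows. We prove that, under randomized ETH, this quadratic loss is unavoidable.

**Tensors and dictionaries**

The same question can be asked with any number of modes, and with a separate dictionary for each. Let $B\neq0$ be a non-negative tensor of order $q$. Let $A^1,\dots,A^q$ be non-negative matrices, where the rows of $A^i$ correspond to the indices of mode $i$. A tuple $\mathbf p=(p_1,\dots,p_q)$ of column indices defines the *atom* $a_{\mathbf p}=A^1_{p_1}\otimes\dots\otimes A^q_{p_q}$. For sets $S_1,\dots,S_q$ of column indices, put

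$$\operatorname{err}(S_1,\dots,S_q)=\frac1{\|B\|_1}\min_{U\ge0}\Big\|B-\sum_{\mathbf p\in S_1\times\dots\times S_q}U_{\mathbf p}a_{\mathbf p}\Big\|_1 .$$

▶ **Problem 2** (Non-negative Tucker selection). *Given $B,A^1,\dots,A^q$ and $k$, find sets of size at most $k$ that minimize $\operatorname{err}(S_1,\dots,S_q)$.*

We denote the minimum by $\mathrm{OPT}_k$. Taking $U=0$ shows that the error is never more than 1. For fixed $q$, the error of given sets can be computed in polynomial time by linear programming.

A *mode-$i$ fiber* of $B$ is a vector obtained by fixing all indices except the $i$-th. In a *fiber instance*, the columns of $A^i$ are the mode-$i$ fibers of $B$. Problem 1 is the case of fiber instances with $q=2$.

**Further related work.** With a signed core, selecting on both sides is cheap. Boutsidis and Woodruff [4] obtain a $(1+\delta)$-approximation in Frobenius norm from $O(k/\delta)$ columns and rows. Song, Woodruff and Zhong [16] obtain an $\ell_1$ approximation from $O(k\log k)$ of each, with a factor polynomial in $k$ and the logarithm of the dimensions. Fiber selection with a signed core was studied by Drineas and Mahoney [7]. For non-negative factorization with unrestricted factors, exact $\ell_1$ optimization is NP-hard already at rank one [15].

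**Notations.** The norm $\|\cdot\|_1$ is entrywise, as are inequalities between tensors. We identify a non-negative tensor of norm 1 with a distribution on its index tuples. The number of entries in the input is $M$; for a fiber instance we count only those of $B$. Logarithms are to base 2. *Randomized ETH* states that, for some $\sigma>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{\sigma n})$.

### 1.1 Our results

Our main result is the following lower bound.

▶ **Theorem 3.** *Assume randomized ETH, and fix $q\ge2$ and $\gamma\in(0,1)$. No randomized polynomial-time algorithm distinguishes the following cases of Problem 2, even when $k\ge2^{\sqrt{\log M}}$.*

- ***Yes:*** *$\mathrm{OPT}_k=0$.*
- ***No:*** *$\operatorname{err}(S_1,\dots,S_q)\ge1-k^{-\gamma/3}$ whenever, for some $j\in\{1,\dots,q\}$, at least $j$ of the sets have size at most $k^{j-\gamma}$.*

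*The same holds for fiber instances if the Yes case is replaced by $\mathrm{OPT}_k\le2^{-M}$.*

All $q$ exponents can be attained together.

▶ **Theorem 4.** *Fix $q$. Given an instance of Problem 2 and $\delta\in(0,1)$, a randomized algorithm finds, in time polynomial in the input size and $1/\delta$, sets with $|S_j|\le\lceil4q/\delta^2\rceil k^j$ for all $j$. With probability at least $0.9$, their error is at most $\mathrm{OPT}_k+\delta$.*

For matrices the two theorems give the following.

▶ **Corollary 5.** *For non-negative CUR, error $\mathrm{OPT}_k+\delta$ is achievable in randomized polynomial time with $O(k/\delta^2)$ columns and $O(k^2/\delta^2)$ rows. Under randomized ETH, for any fixed $\gamma\in(0,1)$, no randomized polynomial-time algorithm guarantees error $1-\gamma$ with $k^{2-\gamma}$ columns and $k^{2-\gamma}$ rows, even when $\mathrm{OPT}_k\le2^{-M}$.*

Sections 2 and 3 prove Theorem 3, and Section 4 proves Theorem 4.

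### 1.2 Interpreting the bounds and comparisons to prior work

Call $(e_1,\dots,e_q)$ *attainable* if, for each fixed $\delta>0$, error $\mathrm{OPT}_k+\delta$ can be reached in randomized polynomial time with $|S_i|=O(k^{e_i})$. The modes in Theorem 4 may be taken in any order. So, under randomized ETH, **a vector is attainable exactly when it dominates a permutation of $(1,2,\dots,q)$.**

In particular, the linear guarantee of [2] can be kept in one mode and no more. The loss also cannot be shared between modes: $(1,2)$ and $(2,1)$ are attainable, but $(1.99,1.99)$ is not. Below the threshold, no constant improvement over the zero tensor can be guaranteed. Extra factors of $\operatorname{polylog}M$ do not help, since they are $k^{o(1)}$ on the hard instances.

The tiny positive error in Corollary 5 is necessary. If $B=CUR$ exactly, then the cones spanned by the columns and by the rows each have at most $k$ extreme rays. Choosing one column or row on each ray solves the problem.

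The closest earlier lower bounds are due to Bhaskara, Suresh and Zadimoghaddam [3]. For non-negative regression with error $\delta$, they show that sparsity $\Omega(k\log(1/\delta))$ is needed unless P = NP, and $\Omega(k/\delta^2)$ under a planted set cover assumption. These bounds are linear in $k$ at constant error. We know of no earlier superlinear bound at constant error for Problem 1 or 2.

Our reduction combines birthday repetition [1] with the approach of Dinur and Manurangsi [6], who place partial assignments on random sets and propagate agreement along paths. Their analysis concerns one assignment per set, whereas we must allow long lists. Choosing randomly from the lists loses a square root, and so would lead only to the exponent $3/2$ for matrices. Manurangsi, Rubinstein and Schramm [14] avoid a similar loss in related graph problems by assuming a strong planted clique hypothesis. We instead prove an agreement lemma for lists (Lemma 8). It uses Janzer's method of counting closed walks with repeated colors [11], with degree weights as in [12, 13].

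Our algorithm combines truncation against the target, as in [2], with top-down sampling from a tree-shaped linear program, in the spirit of Garg, Konjevod and Ravi [8].

## 2 Hardness of selecting in several modes

We use the following standard consequence of the sparsification lemma [10] and the quasi-linear PCP theorem [5].

▶ **Fact 6.** *Under randomized ETH there are constants $c,\Delta,\beta>0$ with the following property. Consider 3-CNF formulas on $n$ variables, with three distinct variables per clause and between 1 and $\Delta$ occurrences of each variable. No randomized algorithm running in time $2^{o(n/\log^c n)}$ distinguishes satisfiable formulas from* far *ones, in which every assignment violates at least a $\beta$ fraction of the clauses.*

**Outline of the approach**

The target $B$ is the joint distribution of $q$ small samples from one uniformly random assignment. Each sample is taken inside a random *window* of variables. A dictionary column corresponds to an assignment to one window that satisfies the clauses inside it, up to a shift from a small set. A satisfying assignment then gives an exact decomposition with few columns per window.

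The samples are large enough to overlap. As a result, an atom is useful only if its $q$ assignments nearly agree. A small solution would have to reuse each assignment in many agreeing tuples, and we show that this is impossible for a far formula.

### 2.1 The construction

Throughout, $n$ is sufficiently large. Put $\eta=\gamma/(3q)$ and fix an even integer $\ell\ge20(q+2)/\eta$. Let $\alpha$ be the largest power of two not exceeding $\log^{-c-1}n$, and set

$$h=\lceil n^{0.6}\rceil,\qquad N=2^{\lceil n^{0.7}\rceil},\qquad \zeta=n^{-0.1}.$$

Let $E\subseteq\{0,1\}^n$ be a $qh$-wise independent multiset of size $r\le(2n)^{qh}$. It can be obtained by taking one bit of each evaluation of the polynomials of degree less than $qh$ over the field of size $2^{\lceil\log n\rceil}$. Set $k=Nr$. Then $rn=N^{o(1)}$ and $k=N^{1+o(1)}$.

**Windows.** Each mode has its own $N$ windows. Window $u$ has a set $W_u$ of variables, which includes each variable independently with probability $\alpha$. With probability $1-o(1)$, the following hold.

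- **(W1)** For any $i\le2\ell$ distinct windows, the fraction of variables lying in all of them is within $\zeta$ of $\alpha^i$.
- **(W2)** For any $i\le2$ distinct windows, the fraction of clauses lying entirely in all of them is within $\zeta$ of $\alpha^{3i}$.

Indeed, changing the memberships of one variable changes each fraction by $O(1/n)$. By McDiarmid's inequality, each condition fails with probability $\exp(-\Omega(n^{0.8}))$. There are only $2^{O(n^{0.7})}$ conditions. We assume (W1) and (W2) from now on.

**Views.** A *view* is a pair $p=(u,z_p)$ with $z_p\in\{0,1\}^{W_u}$. Let $d(p,p')$ be the number of variables to which $p$ and $p'$ assign opposite values, divided by $n$. Define $d(p,z)$ for a full assignment $z$ in the same way. Two views are *close* if $d(p,p')\le\zeta$.

The indices of mode $i$ are the triples $(u,J,w)$, where $u$ is a window of that mode, $J\in W_u^h$ and $w\in\{0,1\}^h$. A view $p=(u,z_p)$ defines a distribution $a_p$ on indices: draw $J$ uniformly from $W_u^h$ and output $(u,J,z_p|_J)$. A tuple of indices is *consistent* if it never gives one variable two different values.

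**The target.** Draw $z\in\{0,1\}^n$ uniformly. Independently for each mode, draw a uniform window $u$ and then an index from $a_{(u,z|_{W_u})}$. Let $B$ be the distribution of the resulting $q$-tuple. It is supported on consistent tuples.

**The dictionaries.** A view $(u,z_p)$ is a *label* if, for some $e\in E$, the assignment $z_p\oplus e|_{W_u}$ satisfies every clause inside $W_u$. The columns of $A^i$ are the vectors $a_p$ for the labels $p$ of mode $i$.

Since $|W_u|\le2\alpha n$, the instance can be written down in time $2^{O(\alpha n)}$. Any polynomial in its size is therefore $2^{o(n/\log^c n)}$. Also $M\le2^n$, so $k\ge2^{\sqrt{\log M}}$.

### 2.2 Analyzing the reduction

Two independent samples detect views that are not close.

▶ **Lemma 7.** *If $d(p,p')>\zeta$, then independent samples from $a_p$ and $a_{p'}$ are consistent with probability $o(1)$, uniformly in $p,p'$.*

**Proof.** Let $F$ be the set of variables on which the views disagree. Whatever the earlier draws, each draw of the first sample gives a new element of $F$ with probability at least $(\zeta n-h)/n\ge\zeta/2$. By a Chernoff bound, with probability $1-o(1)$ the sample contains at least $h\zeta/4\ge\sqrt n/4$ distinct elements of $F$. The second sample misses all of them with probability at most $\exp(-h/(4\sqrt n))=o(1)$. ◀

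The main step is to show that labels cannot all be reused many times.

▶ **Lemma 8** (Agreement for lists). *Suppose the formula is far, and let $V$ be a non-empty set of at most $N^{q+1}$ labels. Then some $p\in V$ is close to labels of $V$ from fewer than $N^\eta$ windows other than its own.*

We defer its proof to Section 3 and first deduce the theorem.

**Proof of Theorem 3.** *Completeness.* Let $z^*$ satisfy the formula. In each mode, select the labels $(u,(z^*\oplus e)|_{W_u})$ for all windows $u$ and all $e\in E$. There are at most $k$ of them. The experiment defining $B$ reads at most $qh$ bits of $z$, at positions independent of $z$. Its distribution is thus unchanged if we take $z=z^*\oplus e$ for a uniform $e\in E$. This expresses $B$ exactly as an average of selected atoms.

*Soundness.* Suppose the formula is far. Let $I$ be a set of $j$ modes with $|S_i|\le k^{j-\gamma}$ for all $i\in I$. Call a tuple of windows $(u_i)_{i\in I}$ *served* if there are pairwise close labels $p_i\in S_i$ on these windows. We claim that at most $N^{j-\gamma/2}$ tuples are served.

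For $j=1$ this follows from $k^{1-\gamma}\le N^{1-\gamma/2}$. Suppose it fails for some $j\ge2$. Choose one tuple of labels for each served tuple. These form a hypergraph with more than $N^{j-\gamma/2}$ edges and at most $jk^{j-\gamma}$ vertices.

A hypergraph with $e\ge1$ edges and at most $v$ vertices has a non-empty subhypergraph of minimum degree at least $e/v$: repeatedly delete vertices of smaller degree. We therefore obtain one of minimum degree at least $N^{\gamma/3}$. Distinct edges have distinct tuples of windows, so a vertex whose neighbors come from $g$ windows has degree at most $g^{j-1}$. Hence every vertex has neighbors from at least $N^\eta$ windows other than its own. This contradicts Lemma 8 and proves the claim.

Let $T$ be the set of consistent $q$-tuples of indices whose windows in the modes $I$ form an unserved tuple. Then $B(T)\ge1-2N^{-\gamma/2}$. Consider a selected atom. If its labels are pairwise close, it has no mass on $T$. Otherwise it has mass $o(1)$ on $T$, by Lemma 7.

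Let $Y$ equal $1$ on $T$ and $-1$ elsewhere. Every selected atom has $\langle Y,a_{\mathbf p}\rangle\le0$. So every non-negative combination $\widehat B$ of them satisfies

$$\|B-\widehat B\|_1\ \ge\ \langle Y,B-\widehat B\rangle\ \ge\ 2B(T)-1\ \ge\ 1-4N^{-\gamma/2}.\tag{1}$$

This is at least $1-k^{-\gamma/3}$. Fact 6 now gives the first statement.

*Fiber instances.* Extend $B$ to a tensor $B'$ by adding, in every mode, one new index for each label. For a label $p$ of mode $i$, set the mode-$i$ fiber whose other indices all equal $p$ to $\tau a_p$, padded with zeros. All other new entries are zero. Here $\tau=2^{-M}/M$, where $M=2^{O(\alpha n)}$ counts the entries of $B'$. The added mass is at most $2^{-M}$. For a satisfiable formula, the fibers of the labels chosen above reproduce $B$ exactly, so $\mathrm{OPT}_k\le2^{-M}$.

For soundness, restrict all tensors and fibers to the old indices. A fiber of $B'$ then becomes zero, a multiple of some $a_p$, or a fiber of $B$. Define served tuples, $T$ and $Y$ using the selected fibers of the second kind. It remains to check that an atom with a non-zero fiber of $B$ as a factor puts an $o(1)$ fraction of its mass on $T$.

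After normalization, such a fiber is the conditional distribution of one index given the other $q-1$. It is thus a mixture of the vectors $a_{(u,z|_{W_u})}$, where $u$ is uniform and $z$ is uniform subject to at most $qh$ fixed bits. Fix any view $p'$ of another mode. By (W1), $W_u$ shares at least $\alpha^2n/2$ unfixed variables with the window of $p'$. So $(u,z|_{W_u})$ is close to $p'$ with probability $o(1)$. Every other non-zero factor is also a multiple of a mixture of vectors $a_{p'}$, so Lemma 7 gives the required bound.

Thus (1) still holds. Dividing by $\|B'\|_1\le1+2^{-M}$ leaves at least $1-k^{-\gamma/3}$. ◀

## 3 Agreement for lists

This section proves Lemma 8, so the formula is far throughout. We first note that a single assignment can be near the labels of only a few windows.

▶ **Lemma 9.** *For every $z\in\{0,1\}^n$, fewer than $rn$ windows have a label $p$ with $d(p,z)\le n^{-0.01}$.*

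**Proof.** Otherwise, $n$ of these windows have such labels with the same shift $e\in E$. For a clause $C$, let $\phi(C)$ be the fraction of these $n$ windows that contain it. Expanding the square and using (W2) gives

$$\mathbb E_C(\phi(C)-\alpha^3)^2\le1/n+3\zeta\le4\zeta.$$

Let $\xi(C)$ indicate that $z\oplus e$ violates $C$. A violated clause inside one of the windows contains a variable on which that window's label differs from $z$. There are at least $n/3$ clauses, so $\mathbb E[\xi\phi]\le3\Delta n^{-0.01}$. By Cauchy–Schwarz,

$$\beta\alpha^3\le\alpha^3\,\mathbb E\xi\le3\Delta n^{-0.01}+2\sqrt\zeta .$$

This is false for large $n$, because $1/\alpha$ is polylogarithmic. ◀

### 3.1 Propagating agreement along closed walks

In a bipartite graph, a *random closed walk* is a closed walk $(p_0,\dots,p_{2\ell-1})$ with $p_0$ on the left, drawn with probability proportional to $\prod_i1/\deg(p_i)$. The next lemma is a form of the estimates in [11, 12, 13]. We include a proof.

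▶ **Lemma 10.** *Let a non-empty bipartite graph have at most $v$ vertices and minimum degree at least $D\ge1$. Color its vertices so that no color occurs on both sides and the neighbors of each vertex have distinct colors. Then a random closed walk repeats a color with probability at most $\ell^2v^{1/\ell}/D$.*

**Proof.** Let $H$ be the left-by-right matrix with entry $(\deg p\,\deg p')^{-1/2}$ for each edge $pp'$ and zeros elsewhere. Let $Q=HH^{\mathsf T}$, with eigenvalues $\lambda_i\ge0$ and orthonormal eigenvectors $v_i$. One eigenvalue is 1. The total weight of the closed walks is $\operatorname{tr}Q^\ell\ge1$.

Let $\Pi_g$ be the coordinate projection onto color $g$. For $1\le b\le\ell-1$, the walks in which $p_0$ and $p_{2b}$ have the same color have total weight

$$f(b)=\sum_g\operatorname{tr}(\Pi_gQ^b\Pi_gQ^{\ell-b})=\sum_{i,j}w_{ij}\lambda_i^b\lambda_j^{\ell-b},\qquad w_{ij}=\sum_g\langle v_i,\Pi_gv_j\rangle^2 .$$

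The weights $w_{ij}$ are symmetric and non-negative. Also $\lambda^b\mu^{\ell-b}+\lambda^{\ell-b}\mu^b\le\lambda\mu^{\ell-1}+\lambda^{\ell-1}\mu$ for $\lambda,\mu\ge0$. Hence $f(b)\le f(1)$.

Two vertices of the same color have no common neighbor, so $\Pi_gQ\Pi_g$ is diagonal. Its entries are at most $1/D$. By Hölder's inequality,

$$f(1)\le\frac{\operatorname{tr}Q^{\ell-1}}D\le\frac{v^{1/\ell}(\operatorname{tr}Q^\ell)^{1-1/\ell}}D\le\frac{v^{1/\ell}}D\operatorname{tr}Q^\ell .$$

By rotation, this bound holds for every pair of left positions. Using $H^{\mathsf T}H$ gives it for right positions. There are at most $\ell^2$ such pairs in total. ◀

For $\theta\ge0$, write $\theta^+=\alpha^{-\ell}(\ell\theta+3\sqrt\zeta)$.

▶ **Lemma 11.** *Let $\theta\le n^{-0.04}$. Consider a non-empty bipartite graph with at most $N^{q+2}$ vertices and minimum degree at least $N^{\eta/5}$, whose vertices carry labels. Suppose that adjacent labels have $d\le\theta$, that no window occurs on both sides, and that the neighbors of each left vertex have distinct windows. Then:*

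*(a) If all left vertices have the same window, two distinct left vertices have $d\le2\theta^+$.*

*(b) Some right vertex has two neighbors with the same window.*

**Proof.** We treat two cases together. In case A, the hypothesis of (a) holds, and we give each left vertex its own color. In case B, we suppose that (b) fails, and color the left vertices by their windows. In both cases we color the right vertices by their windows. By Lemma 10, a random closed walk repeats a color with probability at most

$$\ell^2N^{\eta/20-\eta/5}\le\rho:=N^{-\eta/10}\le\zeta.$$

We first show that opposite vertices of the walk nearly agree. Given $p_0$ and $p_\ell$, the two arcs from $p_0$ to $p_\ell$ are independent and identically distributed. For a variable $x$, let $\chi(x)$ indicate that $x$ lies in the windows of both ends. Let $\phi(x)$ be the conditional probability that $x$ lies in the windows of all interior vertices of an arc.

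Take expectations over the ends and a uniform $x$. For $i=0,1,2$, the quantity $\mathbb E[\chi\phi^i]$ is the probability that $x$ lies in every window on the two ends and on $i$ specified arcs. When no color repeats, these comprise $a+ib$ distinct windows, where $(a,b)=(1,\ell/2)$ in case A and $(a,b)=(2,\ell-1)$ in case B. By (W1), $\mathbb E[\chi\phi^i]$ is within $\zeta+\rho\le2\zeta$ of $\alpha^{a+ib}$. Therefore

$$\mathbb E[\chi(\phi-\alpha^b)^2]\le8\zeta .$$

Let $\xi(x)\le\chi(x)$ indicate that the ends disagree at $x$. If they do, and $x$ lies in every window of an arc, then some edge of that arc disagrees at $x$. Hence $\mathbb E[\xi\phi]\le\ell\theta$. Cauchy–Schwarz gives $\alpha^b\,\mathbb E\xi\le\ell\theta+\sqrt{8\zeta}$, and so

$$\mathbb E\,d(p_0,p_\ell)\le\theta^+.\tag{2}$$

*Case A.* Both ends are on the left, since $\ell$ is even. By (2), they have $d\le2\theta^+$ with probability at least $1/2$. They coincide with probability at most $\rho<1/2$. This proves (a).

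*Case B.* Condition on $p_{\ell/2}$ and $p_{3\ell/2}$. The two arcs between these vertices are independent and identically distributed. Their midpoints $p_0,p_\ell$ are thus independent samples from one distribution $\pi$. By Markov's inequality, we can fix the conditioning so that $\mathbb E\,d(p_0,p_\ell)\le3\theta^+$ and the two samples share a window with probability at most $3\rho$.

For $s\in\{0,1\}$, let $m_s(x)$ be the probability that a label drawn from $\pi$ assigns $s$ to $x$. Then $2\,\mathbb E_x[m_0m_1]\le3\theta^+$. Let $z$ give each variable its more likely value. We have

$$\mathbb E_{p\sim\pi}\,d(p,z)=\mathbb E_x\min(m_0,m_1)\le\sqrt{\mathbb E_x[m_0m_1]}\le\sqrt{3\theta^+/2}.$$

So labels with $d(p,z)\le\sqrt{6\theta^+}\le n^{-0.01}$ carry at least half of the mass of $\pi$. If they come from $g$ windows, then two samples share a window with probability at least $1/(4g)$. Thus $g\ge1/(12\rho)>rn$. This contradicts Lemma 9 and proves (b). ◀

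### 3.2 Shrinking a set of labels

Lemma 11(b) does not yet imply Lemma 8. Each label may point to many windows, while all labels pointing to a given one share a single window. In that situation, part (a) shows that many labels are near-duplicates, and we can merge them.

**Proof of Lemma 8.** Let $D=\lceil N^\eta\rceil$. Call a non-empty set $V$ of labels *$\theta$-closed* if every $p\in V$ has $D$ *successors* $p'\in V$ with $d(p,p')\le\theta$, whose windows differ from each other and from that of $p$. A counterexample to the lemma is $\zeta$-closed. We prove the following claim.

> If $V$ is $\theta$-closed, $|V|\le N^{q+1}$ and $\theta\le n^{-0.04}$, then $V$ has a $(\theta+2\theta^+)$-closed subset of size at most $|V|/\sqrt D$.

Starting from $\theta=\zeta$, any constant number of applications keeps $\theta\le\sqrt\zeta\operatorname{polylog}n\le n^{-0.04}$. After $\lfloor2(q+1)/\eta\rfloor+1$ applications we would have a non-empty set of size less than 1. So the claim implies the lemma.

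Let $V'\subseteq V$ be maximal such that distinct labels on the same window have $d>2\theta^+$. Every $p'\in V$ has a representative $p''\in V'$ on the same window, with $d(p',p'')\le2\theta^+$. Since these two windows are equal, $d(p,p'')\le d(p,p')+d(p',p'')$ for every $p$. Replacing successors by their representatives shows that $V'$ is $(\theta+2\theta^+)$-closed.

Suppose that $|V'|>|V|/\sqrt D$. Form a bipartite graph with $V'$ on the left and a copy of $V$ on the right, joining each left vertex to its $D$ *original* successors. Every edge has $d\le\theta$. A *bundle* is a non-empty set consisting of all edges with a given right end and a given window at the left end. Call it *large* if it has at least $K=D^{1/4}$ edges.

*Suppose at least half of the edges are in large bundles.* Keep these $e\ge D|V'|/2$ edges. Split the right vertices so that each bundle has its own copy of its right end. The resulting graph has at most $|V'|+e/K\le2e/K$ vertices. It therefore has a connected subgraph of minimum degree at least $K/2\ge N^{\eta/5}$.

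By connectivity, all left vertices of this subgraph have the same window. That window does not occur on the right, and each label occurs at most once on each side. Lemma 11(a) gives two distinct labels of $V'$ on this window with $d\le2\theta^+$. This contradicts the choice of $V'$.

*Suppose instead that at least half of the edges are in bundles that are not large.* Keep one edge from each bundle. At least $D|V'|/(2K)>K|V|/2$ edges remain, and the neighbors of every vertex now have distinct windows.

Assign each window independently and uniformly to the left or the right. Keep an edge if the windows of both its ends were assigned to the sides of those ends. Each edge survives with probability $1/4$, so some assignment keeps at least $K|V|/8$ edges, on at most $2|V|$ vertices. There is then a subgraph of minimum degree at least $K/16\ge N^{\eta/5}$. It contradicts Lemma 11(b).

Both cases are impossible, so $|V'|\le|V|/\sqrt D$. ◀

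## 4 A matching algorithm

We now prove Theorem 4. Scale so that $\|B\|_1=1$. We may assume that $k$ is at most the size of the largest dictionary.

Consider the tree whose nodes at depth $j$ are the tuples $w=(p_1,\dots,p_j)$ of column indices from the first $j$ dictionaries. Its root is $\varnothing$, and its leaves are the full tuples $\mathbf p$. We write $wp$ for a child of $w$.

Each node has a scalar $y_w\ge0$, measuring how much it is selected, and a tensor $Z_w$, the part of $B$ that it explains. Each leaf also has a coefficient $U_{\mathbf p}\ge0$. We solve

$$\text{minimize}\quad\|B-Z_\varnothing\|_1+\sum_{\mathbf p}\|U_{\mathbf p}a_{\mathbf p}-Z_{\mathbf p}\|_1\tag{3}$$

subject to $y_\varnothing=1$ and

$$\sum_py_{wp}=ky_w,\qquad\sum_pZ_{wp}=Z_w\qquad\text{for every internal node }w,\tag{4}$$

$$0\le Z_w\le y_wB\quad\text{for every node }w,\qquad Z_{\mathbf p}\le U_{\mathbf p}a_{\mathbf p}\quad\text{for every leaf }\mathbf p.\tag{5}$$

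All differences in (3) are non-negative, so this is a linear program. It has polynomial size for fixed $q$.

> **Algorithm 1** Tree sampling
>
> 1. Solve (3)–(5). Let $L_0$ consist of $t=\lceil4q/\delta^2\rceil$ copies of the root.
> 2. For $j=1,\dots,q$: for each member $w$ of the multiset $L_{j-1}$, independently draw $k$ children, choosing $wp$ with probability $y_{wp}/(ky_w)$. Let $L_j$ be the multiset of all these draws.
> 3. Let $S_j$ be the set of last coordinates of the members of $L_j$.

▶ **Lemma 12.** *The value of the linear program is at most $\mathrm{OPT}_k$.*

**Proof.** Take optimal non-empty sets $S_i^*$ and an optimal core $U$, extended by zeros. Put $B^*=\sum U_{\mathbf p}a_{\mathbf p}$. For $w\in S_1^*\times\dots\times S_j^*$, set $y_w=\prod_{i\le j}k/|S_i^*|\ge1$. Set $y_w=0$ for all other nodes.

Define $Z_{\mathbf p}=U_{\mathbf p}a_{\mathbf p}\min(1,B/B^*)$ entrywise, with value zero where $B^*$ vanishes. Define the other $Z_w$ by (4). Then $Z_\varnothing=\min(B,B^*)$, and all constraints hold. The objective is

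$$\|B-\min(B,B^*)\|_1+\|B^*-\min(B,B^*)\|_1=\|B-B^*\|_1.$$

This equals $\mathrm{OPT}_k$. ◀

**Proof of Theorem 4.** By construction, $|S_j|\le|L_j|=tk^j$. By induction, a node $w$ of depth $j$ has expected multiplicity $ty_w$ in $L_j$. Define

$$X_j=\sum_{w\in L_j}\frac{Z_w}{ty_w}.$$

Nodes with $y_w=0$ have $Z_w=0$. So (4) shows that $X_0,\dots,X_q$ is a martingale, with $X_0=Z_\varnothing\le B$. Entrywise, independence of the draws and (5) give

$$\operatorname{Var}(X_j\mid L_{j-1})\le\sum_{w\in L_{j-1}}k\sum_{p:\,y_{wp}>0}\frac{y_{wp}}{ky_w}\Big(\frac{Z_{wp}}{ty_{wp}}\Big)^2\le\frac Bt\,X_{j-1}.$$

Taking expectations and summing over $j$ gives $\mathbb E(X_q-Z_\varnothing)^2\le qB^2/t$ entrywise. Hence $\mathbb E\|X_q-Z_\varnothing\|_1\le\sqrt{q/t}\le\delta/2$.

The tensor $\widehat B=\sum_{\mathbf p\in L_q}U_{\mathbf p}a_{\mathbf p}/(ty_{\mathbf p})$ is a non-negative combination of atoms from $S_1\times\dots\times S_q$. By the formula for the expected multiplicities,

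$$\mathbb E\|\widehat B-X_q\|_1\le\sum_{\mathbf p}\|U_{\mathbf p}a_{\mathbf p}-Z_{\mathbf p}\|_1 .$$

The triangle inequality and Lemma 12 now give $\mathbb E\|B-\widehat B\|_1\le\mathrm{OPT}_k+\delta/2$.

Since $\mathrm{OPT}_k\le1$, Markov's inequality shows that one run has error at most $\mathrm{OPT}_k+\delta$ with probability at least $\delta/4$. We make $\lceil12/\delta\rceil$ runs and return the sets of smallest error. This fails with probability at most $e^{-3}<0.1$. ◀

## 5 Conclusion

Under randomized ETH, the linear-size guarantee for non-negative column selection extends to exactly one mode of a CUR or Tucker decomposition. The optimal exponents for $q$ modes are $1,2,\dots,q$. If any of them is lowered, no constant improvement over the trivial error can be guaranteed.

Two questions remain. Our reduction has subexponential size, and we do not know whether the same gap is NP-hard. We have also determined only the exponents of $k$, which leaves open the best joint dependence on $k$ and $\delta$.

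## References

1. S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014.
2. A. Bhaskara and S. Lattanzi. Non-negative sparse regression and column subset selection with $L_1$ error. In *ITCS*, 2018.
3. A. Bhaskara, A. T. Suresh, and M. Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. In *AISTATS*, 2015. arXiv:1501.01689.
4. C. Boutsidis and D. P. Woodruff. Optimal CUR matrix decompositions. *SIAM J. Comput.*, 46(2), 2017.
5. I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.
6. I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and Directed Steiner Network. In *ITCS*, 2018.
7. P. Drineas and M. W. Mahoney. A randomized algorithm for a tensor-based generalization of the singular value decomposition. *Linear Algebra Appl.*, 420, 2007.
8. N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 37(1), 2000.
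9. S. Hyvönen, P. Miettinen, and E. Terzi. Interpretable nonnegative matrix decompositions. In *KDD*, 2008.
10. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.
11. O. Janzer. Rainbow Turán number of even cycles, repeated patterns and blow-ups of cycles. *Israel J. Math.*, 253, 2023.
12. O. Janzer and B. Sudakov. On the Turán number of the hypercube. *Forum Math. Sigma*, 12, 2024.
13. J. Kim, J. Lee, H. Liu, and T. Tran. Rainbow cycles in properly edge-colored graphs. *Combinatorica*, 44, 2024.
14. P. Manurangsi, A. Rubinstein, and T. Schramm. The strongish planted clique hypothesis and its consequences. In *ITCS*, 2021. arXiv:2011.05555.
15. G. Seraghiti, K. Dubrulle, A. Vandaele, and N. Gillis. Nonnegative matrix factorization in the component-wise L1 norm for sparse data. arXiv:2603.29715, 2026.
16. Z. Song, D. P. Woodruff, and P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. In *STOC*, 2017.
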